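\documentclass[a4paper,11pt]{article}
\usepackage[a4paper]{geometry}
\usepackage{amsmath,amsthm,amssymb,enumerate,hyperref}
\numberwithin{equation}{section}
\def\bR{\mathbb{R}}\def\bZ{\mathbb{Z}}\def\bE{\mathbb{E}}\def\bP{\mathbb{P}}
\def\cF{\mathcal{F}}\def\cG{\mathcal{G}}\def\cH{\mathcal{H}}\def\cK{\mathcal{K}}
\def\cS{\mathcal{S}}\def\cV{\mathcal{V}}\def\cW{\mathcal{W}}
\def\ue{\mathbf{e}}\def\one{\mathbf{1}}\def\eps{\varepsilon}\def\wt{\widetilde}
\def\free{\mathrm{free}}
\def\limlaw{\stackrel{\mathcal D}{\longrightarrow}}
\def\be{\begin{equation}}\def\ee{\end{equation}}
\newtheorem{theorem}{Theorem}
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}
\title{Spin Covariance Fluctuations in the Edwards--Anderson Model\\ at High Temperature}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study the nearest neighbor Edwards--Anderson spin glass on $\bZ^d$ with bounded symmetric couplings and a constant external field, at sufficiently high temperature. Let $x\to\infty$ along a fixed direction outside the coordinate hyperplanes. For $d\geq4$, under an explicit condition on the direction and on the fourth moment of the couplings, we prove that
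\[ \frac{\langle\sigma_0;\sigma_x\rangle}{(\bE\langle\sigma_0;\sigma_x\rangle^2)^{1/2}}\limlaw Z\sqrt{WW'}, \]
where $Z$ is standard Gaussian and $W,W'$ are independent factors generated by the disorder around the two endpoints. This is a finite dimensional counterpart of Hanen's theorem for the Sherrington--Kirkpatrick model. The condition holds for $\pm1$ couplings near the diagonal in every $d\geq4$. For $d=2,3$, we prove that the covariance is instead exponentially smaller than its root mean square. In particular, for the $\pm J$ model along the diagonal at sufficiently high temperature, the typical and the mean square correlation lengths agree if and only if $d\geq4$.
\end{abstract}

\section{Introduction}

Attach a spin $\sigma_v\in\{-1,1\}$ to each vertex of $\bZ^d$, $d\geq2$, and a coupling $J_e$ to each nearest neighbor edge. The Edwards--Anderson (EA) Hamiltonian \cite{EA} in a finite set $\Lambda$ is
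\[ H_\Lambda(\sigma)=\beta\sum_{e=\{u,v\}\subset\Lambda}J_e\sigma_u\sigma_v+h\sum_{v\in\Lambda}\sigma_v, \]
with $\beta>0$ and $h\in\bR$. Throughout, the $J_e$ are independent copies of a bounded symmetric random variable $J$ with $\bE J^2=1$, and $\kappa=\bE J^4$. The main example is the $\pm J$ model, in which $J=\pm1$. For small $\beta$, the Gibbs expectations with weights $e^{H_\Lambda}$ have a limit $\langle\cdot\rangle$ as $\Lambda\uparrow\bZ^d$. We are interested in the law, under the disorder, of the covariance
\[ m_{xy}=\langle\sigma_x;\sigma_y\rangle=\langle\sigma_x\sigma_y\rangle-\langle\sigma_x\rangle\langle\sigma_y\rangle \]
of two distant spins. We write $\|\cdot\|_2$ for the norm of $L^2(\bP)$.

In the Sherrington--Kirkpatrick (SK) model on $N$ spins, this law is known. Hanen \cite{H} proved that, at sufficiently high temperature,
\be\label{eq:hanen} \sqrt N\,m_{ij}\limlaw c_1Z_1\,\mathrm{sech}^2(h+c_2Z_2)\,\mathrm{sech}^2(h+c_2Z_3) \ee
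with explicit constants $c_1,c_2$ and independent standard Gaussians $Z_1,Z_2,Z_3$. Talagrand asked for the structure behind this formula \cite[Research Problem 1.11.2]{Tal}. Brennecke, Schertzer and Van Dam \cite{BSV} found it by writing $m_{ij}$ as a sum over self-avoiding paths: the interiors of the paths produce the Gaussian factor, and each endpoint produces one of the other two. This explanation makes sense on any graph. Our purpose is to decide whether it describes a short range spin glass, and the answer depends on the dimension.

Call $t(x)=x_1+\dots+x_d$ the \emph{height} of $x\in\bZ^d$. Fix a direction $p\in(0,1)^d$ with $\sum_ip_i=1$, and points $x_n\in\bZ^d$ with
\[ t(x_n)=n,\qquad |x_n-np|=o(\sqrt n). \]
Up to lattice symmetries, this covers all directions outside the coordinate hyperplanes. Let $X,X'$ be independent random walks from $0$ whose steps equal the unit vector $\ue_i$ with probability $p_i$, and set
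\be\label{eq:eta} g=\sum_{k\geq0}P(X_k=X_k'),\qquad s=\sum_ip_i^2,\qquad \eta=2\big((1-s)g-1\big)+(\kappa-1)sg>0. \ee
Let $m^{(k)}_{0y}$ be the covariance in the cavity system obtained by deleting all spins of height greater than $k$. For a function $U$ of the couplings, let $\wt U$ be the same function of the couplings reflected by $y\mapsto x_n-y$. ``Sufficiently small $\beta$'' always means $0<\beta<\beta_0$, with $\beta_0$ depending on $d,p,h$ and the law of $J$.

\begin{theorem}\label{thm:main}
Let $d\geq4$ and $\eta<1$, and let $\beta$ be sufficiently small. There are $\xi\in\bR^d$ and $\Psi>0$ such that
\be\label{eq:OZ} \|m_{0x_n}\|_2=(\Psi+o(1))\,n^{-(d-1)/4}e^{-\xi\cdot x_n}, \ee
and such that the following hold.
\begin{enumerate}[(a)]
\item The random variables
\be\label{eq:Wk} W_k=\frac{\sum_{t(y)=k}e^{2\xi\cdot y}\big(m^{(k)}_{0y}\big)^2}{\bE\sum_{t(y)=k}e^{2\xi\cdot y}\big(m^{(k)}_{0y}\big)^2} \ee
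converge in $L^2$ to a limit $W\geq0$. Moreover, $\bE W^2\to1/(1-\eta)$ as $\beta\to0$.
\item Let $W'$ be a copy of $W$ and $Z$ a standard Gaussian, with $Z,W,W'$ independent. Then, as $n\to\infty$,
\be\label{eq:main} Y_n:=\frac{m_{0x_n}}{\|m_{0x_n}\|_2}\limlaw Z\sqrt{WW'}, \ee
jointly with $(W,\wt W)\limlaw(W,W')$. The fourth moments in \eqref{eq:main} converge as well.
\item If $|J|$ is bounded away from zero, then $W>0$ almost surely.
\end{enumerate}
\end{theorem}

\begin{theorem}\label{thm:low}
Assume that $d\in\{2,3\}$, or that $d\geq 2$ and $\bE|J|\sum_i\sqrt{p_i}<1$. There is $c>0$ such that, for sufficiently small $\beta$, \eqref{eq:OZ} holds and
\[ \bE|m_{0x_n}|\leq e^{-cn}\|m_{0x_n}\|_2\qquad\text{for all large }n. \]
\end{theorem}

\noindent\textbf{Remarks:}
\begin{enumerate}[1)]
\item The condition $\eta<1$ holds for $p$ near the diagonal whenever $d\geq4$ and $\kappa\leq1+(d-1)/5$. Indeed, for $p_i=1/d$, Fourier inversion shows that $(1-s)g$ is the average of $1/(1-\psi_d)$ over $\theta\in[-\pi,\pi]^d$, where $\psi_d$ is the mean of $\cos(\theta_i-\theta_j)$ over $i<j$. For $d=4$, this is Watson's constant for the face-centered cubic lattice \cite{Wat},
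\[ \frac{9\,\Gamma(1/3)^6}{2^{14/3}\pi^4}=1.3446\ldots \]
For $d>4$, the function $\psi_d$ is the mean of $\psi_4$ over all choices of four coordinates, so Jensen's inequality bounds $(1-s)g$ by the same constant. Hence $\eta\leq0.69+1.35(\kappa-1)/(d-1)<1$. Finally, $\eta$ is continuous in $p$.
\item For the $\pm J$ model along the diagonal and small $\beta$, the two theorems therefore cover every $d\geq2$. If $d\geq4$, then $\log|m_{0x_n}|-\log\|m_{0x_n}\|_2$ is tight. If $d=2,3$, then almost surely it is eventually at most $-cn/2$. So the typical and the mean square decay rates agree exactly when $d\geq4$.
\item The limit in \eqref{eq:main} has fourth moment $3(\bE W^2)^2$, which is close to $3/(1-\eta)^2>3$. In contrast to \eqref{eq:hanen}, it is not Gaussian even for $h=0$.
\item Both behaviors can occur in one model. If $d\geq5$ and $J$ is uniform on $[-\sqrt3,\sqrt3]$, then Theorem \ref{thm:main} applies near the diagonal and Theorem \ref{thm:low} applies near the axes.
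\item The results are perturbative in $\beta$, and Gaussian couplings are not covered. For $d\geq4$, there are directions to which neither theorem applies. We do not claim that $\eta<1$ is necessary for \eqref{eq:main}.
\end{enumerate}

On the mean field side, replica symmetry and quantitative versions of it are now known up to the de Almeida--Thouless line \cite{Lop,KN}. To our knowledge, no limit law for long distance covariances has been proved in a short range spin glass. In the physics literature, high temperature EA correlations are approximated by sums over directed paths with random signs \cite{NSS,MKSW,Kar,BLS}; rigorous results for such sums on trees are in \cite{DES,MM}. The factor $W$ is an analogue of the limit of the directed polymer martingale \cite{Bol}. For positive weights, a factorization into two endpoint terms, without a Gaussian factor, is the local limit theorem of Sinai and Vargas \cite{Sin,Var}; see \cite{IV} for non-directed polymers. Gaussian mixtures also describe the rate of convergence of the polymer martingale \cite{CL}. We borrow the decomposition into irreducible pieces from Ornstein--Zernike theory \cite{PL,CIV}. The proof of Theorem \ref{thm:low} adapts the finite size criterion of Comets and Vargas \cite{CV} and the change of measure of Lacoin \cite{Lac}.

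Here is the heuristic picture behind \eqref{eq:main}. Cut the lattice at height $n/2$. To first approximation, $m_{0x_n}$ is a sum $\sum_eF(e^-)J_e\wt F(e^+)$ over the edges crossing this height, where $F$ and $\wt F$ are rescaled covariances in the two half spaces. The signs of the $J_e$ destroy any law of large numbers. If no term dominates, the sum is conditionally Gaussian with variance $\sum_eF(e^-)^2\wt F(e^+)^2$. The squares $F^2$ behave like partition functions of a directed polymer in $d-1$ transverse dimensions. For $d-1\geq3$, they are spread out and remember only the disorder near their source, so the variance should factorize as $WW'$. For $d-1\leq2$, they should localize.

There are two obstacles. The exact covariance is not linear in the couplings of any layer, and the corrections change even its exponential decay rate. Also, the terms of its expansion have both signs, and taking absolute values along a whole path loses an exponential factor. We deal with both by renewal equations for two and for four copies of the expansion. These equations also let us identify the conditional variance by moments, without computing it.

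Let $\cF_k$ be generated by the couplings inside $\{t\leq k\}$, and let $\wt\cF_k$ be its reflection. The next four statements are proved in Sections \ref{sec:two}--\ref{sec:limit}, for sufficiently small $\beta$.

\begin{prop}\label{prop:two}
Let $d\geq2$. There are $\xi$ and $\Psi>0$ for which \eqref{eq:OZ} holds, and a martingale $(V_k)_{k\geq0}$ of bounded nonnegative random variables with mean one, such that, for each $k$, as $n\to\infty$,
\[ \bE[W_n\mid\cF_k]\to V_k,\qquad \bE\big[Y_n^2\mid\cF_k\vee\wt\cF_k\big]-V_k\wt V_k\to0\qquad\text{in }L^\infty. \]
\end{prop}

\begin{prop}\label{prop:four}
Let $d\geq4$ and $\eta<1$. Then $V_k$ and $W_k$ converge in $L^2$ to the same limit $W$. With $\omega=\bE W^2$, we have $\bE Y_n^4\to3\omega^2$ as $n\to\infty$, and $\omega\to1/(1-\eta)$ as $\beta\to0$.
\end{prop}

\begin{prop}\label{prop:gauss}
Let $d\geq4$ and $\eta<1$. There are $\sigma$-algebras $\cH_n$, which contain $\cF_k\vee\wt\cF_k$ for each fixed $k$ once $n$ is large, and $\cH_n$-measurable $\Sigma_n\geq0$, bounded in $L^2$, such that for all $\theta\in\bR$
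\[ \bE\big[e^{i\theta Y_n}\mid\cH_n\big]-e^{-\theta^2\Sigma_n^2/2}\to0\qquad\text{in }L^1. \]
\end{prop}

\begin{prop}\label{prop:pos}
Let $d\geq4$ and $\eta<1$, and let $|J|$ be bounded away from zero. Then $W>0$ almost surely.
\end{prop}

\begin{proof}[Proof of Theorem \ref{thm:main}]
Only the convergence in distribution remains to be shown. By tightness, every subsequence has a further subsequence along which
\[ \big(Y_n,\Sigma_n,(V_k)_k,(\wt V_k)_k\big)\limlaw\big(Y,\Sigma,(V_k)_k,(V_k')_k\big). \]
Since $\cF_k$ and $\wt\cF_k$ are independent for $n\geq2k$, the sequences $(V_k)$ and $(V_k')$ are independent copies of one martingale. Let $W,W'$ be their $L^2$ limits. By Prop.\ \ref{prop:gauss}, conditionally on $\Sigma$ and the two sequences, $Y$ is centered Gaussian with variance $\Sigma^2$. Fatou's lemma and Prop.\ \ref{prop:four} give $3\bE\Sigma^4=\bE Y^4\leq3\omega^2$. The $Y_n^2$ are uniformly integrable, so Prop.\ \ref{prop:two} gives
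\[ \bE\,\Sigma^2V_kV_k'=\lim_n\bE\,Y_n^2V_k\wt V_k=(\bE V_k^2)^2. \]
Letting $k\to\infty$, we get $\bE\,\Sigma^2WW'=\omega^2$. Therefore
\[ \bE(\Sigma^2-WW')^2\leq\omega^2-2\omega^2+\omega^2=0. \]
This identifies every subsequential limit. The joint convergence with $(W,\wt W)$ follows since $\|\wt W-\wt V_k\|_2=\|W-V_k\|_2\to0$, uniformly in $n$.
\end{proof}

Theorem \ref{thm:low} is proved in Section \ref{sec:low}.

\section{Notation and Auxiliary Results}\label{sec:notation}

Set $D=d-1$ and $\chi=\mathrm{sech}^2h$, and let $|\cdot|$ be the $\ell^1$ norm on $\bR^d$. Constants $C,c>0$ depend only on $d,p,h$ and the law of $J$. Constants with subscripts, such as $C_k$, may also depend on the subscripts and on $\beta$. Limits as $n\to\infty$ are taken at fixed $\beta$. Write each edge as $e=\{e^-,e^+\}$ with $e^+=e^-+\ue_i$, and call $t(e^+)$ its \emph{level}. For $q\in(0,\infty)^d$, put $q_e=q_i$ and $q^y=\prod_iq_i^{y_i}$.

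A \emph{multigraph} $\gamma$ is a finitely supported function from the edges to $\{0,1,2,\dots\}$. Its \emph{size} is $|\gamma|=\sum_e\gamma_e$, and $J^\gamma=\prod_eJ_e^{\gamma_e}$. We say that $\gamma$ \emph{joins} $u$ to $v$ if its edges, together with the vertices $u$ and $v$, form a connected graph. For given $u$, there are at most $C^L$ pairs $(\gamma,v)$ such that $|\gamma|=L$ and $\gamma$ joins $u$ to $v$.

Replace $\beta J_e$ by independent complex variables $z_e$, and let $a_{uv}(\gamma)$ be the coefficient of $z^\gamma$ in the Taylor series of $\langle\sigma_u;\sigma_v\rangle$ at $z=0$. It is the same in every finite graph that contains $\gamma$, $u$ and $v$. The following facts about the linked cluster expansion are standard.

\begin{lemma}\label{lm:exp}
We have $a_{uu}(0)=\chi$ and $|a_{uv}(\gamma)|\leq C^{|\gamma|+1}$, and $a_{uv}(\gamma)=0$ unless $\gamma$ joins $u$ to $v$. Suppose that $\gamma=\gamma'+e+\gamma''$, where $\gamma'$ joins $u$ to $e^-$, $\gamma''$ joins $e^+$ to $v$, and these two connected graphs have no common vertex. Then
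\[ a_{uv}(\gamma)=a_{ue^-}(\gamma')\,a_{e^+v}(\gamma''). \]
\end{lemma}

\begin{proof}
The coefficient may be computed on the support of $\gamma$. Different components are independent, which gives the vanishing statement. In the situation of the last claim, the two sides of $e$ are independent at $z_e=0$. The derivative in $z_e$ at that point is the joint cumulant
\[ \langle\sigma_u;\sigma_v;\sigma_{e^-}\sigma_{e^+}\rangle=\langle\sigma_u;\sigma_{e^-}\rangle\langle\sigma_{e^+};\sigma_v\rangle, \]
and the factorization follows.

For the bound, let all $|z_e|\leq r$, let $E_0$ be the Gibbs expectation at $z=0$, and put $\psi_e=e^{z_e\sigma_{e^-}\sigma_{e^+}}-1$. For a finite edge set $\mathcal E$, let $\mathcal Z(\mathcal E)=E_0\prod_{e\in\mathcal E}(1+\psi_e)$. If $O$ depends on the spins in a set $U$ of at most two vertices, then
\[ E_0\Big[O\prod_{e\in\mathcal E}(1+\psi_e)\Big]=\sum_BE_0\Big[O\prod_{e\in B}\psi_e\Big]\mathcal Z(\mathcal E_B). \]
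Here $B\subset\mathcal E$ runs through the sets all of whose components touch $U$, and $\mathcal E_B$ consists of the edges touching neither $B$ nor $U$. Note that $|\mathcal E\setminus\mathcal E_B|\leq4d(|B|+1)$. Taking $O=\psi_f$, induction on $|\mathcal E|$ shows that $|\mathcal Z(\mathcal E\cup\{f\})/\mathcal Z(\mathcal E)-1|\leq1/2$ if $r=r(d)$ is small. Taking $O=\sigma_u$ and $O=\sigma_u\sigma_v$ then shows that $|\langle\sigma_u;\sigma_v\rangle|\leq C$ on the polydisc. Cauchy's estimate completes the proof.
\end{proof}

Thus $m_{uv}=\sum_\gamma a_{uv}(\gamma)\beta^{|\gamma|}J^\gamma$ for small $\beta$. The covariance in a half space is obtained by restricting $\gamma$ to that half space.

Let $q$ range over a fixed compact subset of $(0,\infty)^d$. We take it to contain a neighborhood of $p$, as well as the vector $q'$ used in Section \ref{sec:limit}. If $\gamma$ joins $u$ to $v$ and $t(v)\geq t(u)$, define
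\[ w_{uv}(\gamma)=\chi^{-1}(\beta\chi)^{-t(v-u)}q^{(v-u)/2}\beta^{|\gamma|}a_{uv}(\gamma). \]
We call $w_{uv}(\gamma)J^\gamma$ the \emph{weight} of $\gamma$, and $|\gamma|-t(v-u)\geq0$ its \emph{excess}. Its \emph{modulus} is
\be\label{eq:mod} |w_{uv}(\gamma)|\,\|J\|_\infty^{|\gamma|}\leq C^{|\gamma|}\beta^{\,|\gamma|-t(v-u)}. \ee
The empty multigraph has weight one. The weights extend continuously to $\beta=0$, where only directed paths survive. In the situation of Lemma \ref{lm:exp},
\be\label{eq:fact} w_{uv}(\gamma)=w_{ue^-}(\gamma')\,\sqrt{q_e}\;w_{e^+v}(\gamma''). \ee

A \emph{tuple} consists of $r\leq4$ multigraphs $\gamma_j$ joining $u_j$ to $v_j$, where all $u_j$ have a common height $a$ and all $v_j$ a common height $b\geq a$. Sizes and excesses of its members add, while weights and moduli multiply. Every $\gamma_j$ has at least one edge on each level in $(a,b]$. Such a level is a \emph{cut} of the tuple if every $\gamma_j$ has exactly one edge on it, counted with multiplicity. A tuple without cuts is \emph{irreducible}.

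At a cut, a tuple splits bijectively into a tuple on the lower levels, the $r$ cut edges, and a tuple on the higher levels. Its weight factorizes by \eqref{eq:fact}, and the three factors are independent. We use this splitting throughout.

\begin{lemma}\label{lm:small}
Let $\eps=C\beta^{1/5}$ with $C$ large enough, and let $\beta$ be small. Fix either all starting points or all endpoints. Then the irreducible tuples of size at least $L\geq1$ have total modulus at most $\eps^L$. The tuples of size at least $L\geq0$ with at most $j$ cuts have total modulus at most $C_j\eps^L$.
\end{lemma}

\begin{proof}
Each level in $(a,b]$ that is not a cut adds at least one to the excess $\mathsf x$. So $b-a\leq\mathsf x+j$, and the size $\mathsf x+r(b-a)$ is at most $5\mathsf x+4j$. By \eqref{eq:mod}, the tuples of size exactly $L$ have total modulus at most $C^L\beta^{(L-4j)/5}$. Sum over $L$.
\end{proof}

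In particular, all sums over tuples between two fixed heights converge absolutely. By decreasing $\beta$, we may assume that $\eps$ is smaller than any given constant.

Finally, we define three amplitudes. Let $\Phi(x)$ be the total weight of all $\gamma$ joining $0$ to $x$. Let $F(y)$ be the total weight of those joining $0$ to $y$ on levels $\leq t(y)$. Let $\wt F(y)$ be the total weight of those joining $y$ to $x_n$ on levels $>t(y)$; it is the reflection of $F(x_n-y)$. With $\xi_i=\log(\sqrt{q_i}/\beta\chi)$, we have
\be\label{eq:amp} \Phi(x)=\chi^{-1}e^{\xi\cdot x}m_{0x},\qquad F(y)=\chi^{-1}e^{\xi\cdot y}m^{(t(y))}_{0y}. \ee
Hence $Y_n=\Phi(x_n)/\|\Phi(x_n)\|_2$ and $W_n=U_n/\bE U_n$, where $U_n=\sum_{t(y)=n}F(y)^2$.

\section{Derivation of the Renewal Representation}\label{sec:two}

In this section $d\geq2$, and we prove Prop.\ \ref{prop:two}. Squares of amplitudes are sums over pairs. A pair has mean weight zero unless its two edges coincide at each cut.

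For $t(y)\geq1$, let $K(y)$ be the total mean weight of the pairs from $(0,0)$ to $(y,y)$, on the levels in $(0,t(y)]$, whose only cut is level $1$. Put $K(y)=0$ otherwise. Lemma \ref{lm:small} gives
\be\label{eq:K} \sum_y\Big|K(y)-\sum_iq_i\one\{y=\ue_i\}\Big|e^{3|y|}\leq C\eps. \ee
We now fix $q$ by requiring that
\be\label{eq:tilt} \sum_yK(y)=1,\qquad \sum_yyK(y)=p\sum_yt(y)K(y). \ee
The function $K(y)$ depends on $q$ only through the factor $q^y$. At $\beta=0$, \eqref{eq:tilt} is a linear system with the unique solution $q=p$. By the implicit function theorem, it has a solution $q=q(\beta)\to p$ for small $\beta$. This also defines $\xi$.

Let $G=\sum_{j\geq0}K^{*j}$. Then $G=\delta_0$ on heights $\leq0$. For $t(y)\geq1$, splitting at all cuts shows that $G(y)$ is the second moment of the total weight of the multigraphs from $0$ to $y$, on the levels in $(0,t(y)]$, for which level $1$ is a cut. Hence $G\geq0$, although $K$ need not be nonnegative.

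\begin{lemma}\label{lm:llt}
For small $\beta$,
\be\label{eq:Gbd} \sum_{t(y)=n}G(y)\leq C,\qquad \sup_{t(y)=n}G(y)\leq C(1+n)^{-D/2}. \ee
As $n\to\infty$, the sum in \eqref{eq:Gbd} tends to a constant $A=1+O(\eps)$. There is $A'>0$ such that, for each fixed $u\in\bZ^d$,
\be\label{eq:Gstab} n^{D/2}G(x_n-u)\to A',\qquad \sum_{t(y)=n}|G(y-u)-G(y)|\to0. \ee
\end{lemma}

\begin{proof}
Let $\bar y\in\bZ^D$ be the first $D$ coordinates of $y$, and put
\[ \hat G_n(\theta)=\sum_{t(y)=n}G(y)e^{i\theta\cdot\bar y},\qquad \hat K(z,\theta)=\sum_yK(y)z^{t(y)}e^{i\theta\cdot\bar y}. \]
Then $\sum_nz^n\hat G_n(\theta)=1/(1-\hat K(z,\theta))$ for small $z$. By \eqref{eq:K}, $\hat K(z,\theta)\to z\varphi(\theta)$ as $\beta\to0$, uniformly for $|z|\leq3$ and $|\mathrm{Im}\,\theta|\leq1$. Here $\varphi(\theta)=p_d+\sum_{j<d}p_je^{i\theta_j}$.

Choose $\theta_0$ such that, for $|\theta|\leq2\theta_0$, we have $|\varphi-1|\leq1/4$ and the Hessian of $\log\varphi$ has uniformly negative definite real part. For $|\theta|\leq\theta_0$ and small $\beta$, Rouch\'e's theorem shows that $1-\hat K(\cdot,\theta)$ has a single, simple zero $z(\theta)$ in $|z|\leq2$. It is analytic in $\theta$ and converges with its derivatives to $1/\varphi(\theta)$ as $\beta\to0$. The residue theorem gives
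\[ \hat G_n(\theta)=A(\theta)z(\theta)^{-n}+O(2^{-n}),\qquad A(\theta)=1/(z\partial_z\hat K)(z(\theta),\theta). \]
By \eqref{eq:tilt}, $\log z(\theta)=-i\theta\cdot\bar p+\frac12\theta\cdot\Gamma\theta+O(|\theta|^3)$, where $\Gamma$ is real and positive definite. Moreover, $|z(\theta)|\geq e^{c|\theta|^2}$ for real $|\theta|\leq\theta_0$.

For the remaining $\theta\in[-\pi,\pi]^D$ we have $|\varphi(\theta)|\leq1-2c$. Then $1-\hat K$ is bounded away from zero on $|z|\leq1+c$, and $\hat G_n(\theta)$ is exponentially small. Altogether, $|\hat G_n(\theta)|\leq Ce^{-cn|\theta|^2}$ on $[-\pi,\pi]^D$. This gives \eqref{eq:Gbd}, and we take $A=A(0)$.

Fourier inversion now shows that $G(y)$ equals $A$ times the $\mathcal N(n\bar p,n\Gamma)$ density at $\bar y$, up to an error $o(n^{-D/2})$ that is uniform over $t(y)=n$. Since $G\geq0$ and the total masses converge, the error also tends to zero in $\ell^1$. Both parts of \eqref{eq:Gstab} follow.
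\end{proof}

\begin{proof}[Proof of Prop.\ \ref{prop:two}]
For $t(u)\geq k$, consider the pairs from $(0,0)$ to $(u,u)$, on levels $\leq t(u)$, with no cut above level $k$. Let $S_k(u)$ be the conditional expectation of their total weight given $\cF_k$. Set $S_k(u)=0$ if $t(u)<k$, and $\bar S_k=\sum_uS_k(u)$. By Lemma \ref{lm:small},
\[ |S_k(u)|\leq C_k\eps^{|u|},\qquad \mu:=\bE\bar S_0=1+O(\eps). \]
Splitting at the first cut above level $k$ gives
\be\label{eq:cond} \bE[F(y)^2\mid\cF_k]=(S_k*G)(y),\qquad t(y)\geq k. \ee
Hence $\bE[U_n\mid\cF_k]\to A\bar S_k$ in $L^\infty$, and $\bE U_n\to A\mu$. So $V_k=\bar S_k/\mu$ is the limit of $\bE[W_n\mid\cF_k]$. It is therefore a nonnegative martingale with mean one.

Next, expand $\Phi(x_n)^2$ and split each pair at its first and last cuts in $(k,n-k]$. The pairs without such a cut have total modulus at most $C_k\eps^n$. Thus
\[ \bE\big[\Phi(x_n)^2\mid\cF_k\vee\wt\cF_k\big]=\sum_{u,v}\sum_iS_k(u)\,q_i\,G(x_n-u-v-\ue_i)\,\wt{S_k(v)}+O(C_k\eps^n). \]
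By Lemma \ref{lm:llt} and dominated convergence, $n^{D/2}$ times the right side equals $A'\mu^2(\sum_iq_i)V_k\wt V_k+o(1)$ in $L^\infty$. Taking expectations and using \eqref{eq:amp} gives \eqref{eq:OZ}. Dividing by the expectation gives the last claim.
\end{proof}

For later use, put $\rho(y)=\bE F(y)^2$. Then \eqref{eq:cond} with $k=0$ yields
\be\label{eq:rho} \sum_{t(y)=n}\rho(y)\leq C,\qquad \sup_{t(y)=n}\rho(y)\leq C(1+n)^{-D/2},\qquad \sum_{t(y)=n}|\rho(y)-\mu G(y)|\to0. \ee

\section{Fourth Moments of the Amplitudes}\label{sec:four}

In this section and the next, $d\geq4$ and $\eta<1$. We study
\[ M(y,z)=\bE F(y)^2F(z)^2,\qquad t(y)=t(z). \]
Functions and kernels are indexed by pairs of sites of equal height, and kernels act from the right.

The function $M(y,z)$ is the total mean weight of quadruples ending in $(y,y,z,z)$. If $f_1,\dots,f_4$ are the edges at a cut, then
\be\label{eq:pair} \bE J_{f_1}J_{f_2}J_{f_3}J_{f_4}=\sum_\pi c_\pi, \ee
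where $\pi$ runs through the three pairings of $\{1,2,3,4\}$. Here $c_\pi=0$ unless the edges paired by $\pi$ coincide, $c_\pi=\kappa/3$ if all four coincide, and $c_\pi=1$ otherwise. For each $\pi$, the part below the cut sums to $M$, evaluated at the lower ends of the two edges. Splitting at the last cut therefore gives
\be\label{eq:ren} M=M^0+M\cK, \ee
where $M^0$ is the contribution of the irreducible quadruples.

Explicitly, $\cK(u,v;y,z)$ is a sum over pairings $\pi$, over edges $e,f$ with $e^-=u$ and $f^-=v$, and over irreducible quadruples on the levels in $(t(u)+1,t(y)]$ that end in $(y,y,z,z)$. The multigraph $\gamma_1$ and its partner under $\pi$ start at $e^+$, and the other two start at $f^+$. Each term is $q_eq_fc_\pi$ times the mean weight of the quadruple.

Let $\cK^\free$ be the kernel obtained when $\gamma_1,\gamma_2$ and $\gamma_3,\gamma_4$ use independent couplings. That is, we keep only $\pi=\{12|34\}$, replace $c_\pi$ by $1$, and replace $\bE J^{\gamma_1+\dots+\gamma_4}$ by $\bE J^{\gamma_1+\gamma_2}\,\bE J^{\gamma_3+\gamma_4}$. Then
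\[ \cG(u,v;y,z):=\sum_{j\geq0}(\cK^\free)^j(u,v;y,z)=G(y-u)\,G(z-v). \]
Indeed, both sides sum the same quadruples, namely those whose first level is a cut, and the left side splits them at all their cuts.

Put $\cV=\cK-\cK^\free$. The empty quadruple contributes to $\cV$ the nonnegative kernel
\[ \cV^0(u,v;y,z)=\one\{y=z\}\Big[2\sum_{i\neq j}q_iq_j\one\{y=u+\ue_i=v+\ue_j\}+(\kappa-1)\sum_iq_i^2\one\{u=v=y-\ue_i\}\Big]. \]
A quadruple of size $L\geq1$ contributes to $\cV$ only if $|u-v|\leq L+2$. For $\pi=\{12|34\}$, this is because its contribution cancels unless $e=f$ or the two pairs share an edge. For the other $\pi$, it is because $\gamma_1$ and $\gamma_2$ join $e^+$ and $f^+$ to the same point.

Let $\bar\cV\geq|\cV|$ be $\cV^0$ plus $C$ times the total modulus of the nonempty quadruples obeying this constraint. Let $\bar M^0\geq|M^0|$ be the total modulus of the quadruples in $M^0$. For translation invariant kernels, write
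\[ \|\cV\|_*=\sum_{v,y,z}|\cV(0,v;y,z)|. \]
By Lemma \ref{lm:small}, $\|\bar\cV-\cV^0\|_*\leq C\eps$, and the part of $\bar\cV$ that raises the height by at least $l$ has $\|\cdot\|_*\leq Ce^{-l}$. Similarly, $\|M^0-\delta_{(0,0)}\|_{\ell^1}\leq\eps$, and $\bar M^0$ has mass at most $Ce^{-l}$ on heights $\geq l$. Solving \eqref{eq:ren} height by height, we obtain
\be\label{eq:born} M=\cS\cG,\qquad \cS=\sum_{j\geq0}M^0(\cG\cV)^j. \ee

\begin{lemma}\label{lm:M}
For small $\beta$, the row sums of $(\cG\bar\cV)^j$ and the column sums of $(\bar\cV\cG)^j$ are at most $C\vartheta^j$, for a constant $\vartheta<1$. The number $\omega=\mu^{-2}\sum_{u,v}\cS(u,v)$ tends to $1/(1-\eta)$ as $\beta\to0$. With all sums and suprema taken over $t(y)=t(z)=n$, we have
\be\label{eq:Mbd} \sum M(y,z)\leq C,\qquad \sup M(y,z)\leq C(1+n)^{-D}, \ee
and, as $n\to\infty$,
\be\label{eq:Mlim} \sum|M(y,z)-\omega\rho(y)\rho(z)|\to0,\qquad \sum M(y,z)e^{-|y-z|}\to0. \ee
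\end{lemma}

\begin{proof}
For any $G',G''\in\ell^2(\bZ^d)$ and any translation invariant $\cV'$, Cauchy--Schwarz bounds the absolute row sums of $(G'\otimes G'')\cV'$, and the absolute column sums of $\cV'(G'\otimes G'')$, by
\[ \|G'\|_{\ell^2}\|G''\|_{\ell^2}\|\cV'\|_*. \]
Use a subscript $0$ for objects at $\beta=0$, so that $G_0(y)=P(X_{t(y)}=y)$. By \eqref{eq:Gbd}, height $n$ contributes at most $C(1+n)^{-D/2}$ to $\|G\|_{\ell^2}^2$. This is summable because $D\geq3$. Hence $G\to G_0$ in $\ell^2$ as $\beta\to0$. It follows that $\cG\bar\cV$ and $\cG\cV$ tend to $\cG_0\cV_0$ in the row sum norm, and that $\bar\cV\cG\to\cV_0\cG_0$ in the column sum norm.

The kernel $\cV_0$ maps into the diagonal $\{y=z\}$. On the diagonal, $\cG_0\cV_0$ is a convolution with total mass
\[ \sum_{k\geq0}\Big[2\big(P(X_{k+1}=X'_{k+1})-sP(X_k=X'_k)\big)+(\kappa-1)sP(X_k=X_k')\Big]=\eta. \]
So the row sums of $(\cG_0\cV_0)^j$, and the column sums of $(\cV_0\cG_0)^j=\cV_0(\cG_0\cV_0)^{j-1}\cG_0$, are at most $C\eta^{j-1}$. For some fixed $j$ they are at most $1/4$. For this $j$ and small $\beta$, the perturbed powers have norm at most $1/2$. This proves the first claim. It also shows that $\cS\to\cS_0$ in $\ell^1$, and $\cS_0$ has total mass $\sum_j\eta^j=1/(1-\eta)$.

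Since $\cS$ is summable, \eqref{eq:born} and \eqref{eq:Gbd} give the first bound in \eqref{eq:Mbd}. Dominated convergence, \eqref{eq:Gstab} and \eqref{eq:rho} give the first limit in \eqref{eq:Mlim}. The second limit follows because $\sum\rho(y)\rho(z)e^{-|y-z|}\leq Cn^{-D/2}$.

For the supremum, consider the term $\bar M^0(\cG\bar\cV)^j\cG$ at height $n\geq1$. One of its $2j+2$ factors must raise the height by at least $l=n/(2j+2)$. If this factor is a $\cG$, bound its entries by $Cl^{-D}$. Then sum the factors to its left by rows, and those to its right by columns. This gives $C\vartheta^jl^{-D}$. If the factor is $\bar M^0$ or a $\bar\cV$, use the exponential tails stated above, sum by rows, and bound the entries of the last $\cG$ by $C$. This gives $C\vartheta^je^{-l}$. Thus $\sup M\leq C\sum_j(j+1)^{D+1}\vartheta^jn^{-D}$.
\end{proof}

\begin{proof}[Proof of Prop.\ \ref{prop:four}]
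We start with the $L^2$ convergence. By \eqref{eq:Mlim}, $\bE W_n^2\to\omega$. Fix $k$, and let
\[ M^{(k)}(y,z)=\bE\big[\bE[F(y)^2\mid\cF_k]\;\bE[F(z)^2\mid\cF_k]\big]. \]
This is the analogue of $M$ in which the two pairs share their couplings on levels $\leq k$ and use independent couplings above. At a cut on a level $\leq k$, \eqref{eq:pair} applies, and the part below sums to $M=M^{(k)}$. At a higher cut, only the free pairing occurs, and the part below sums to $M^{(k)}$.

Hence \eqref{eq:ren} and \eqref{eq:born} hold for $M^{(k)}$, with $M^0$ and $\cV$ replaced by objects that are still dominated by $\bar M^0$ and $\bar\cV$ and are unchanged up to height $k$. The resulting function $\cS^{(k)}$ thus equals $\cS$ up to height $k$, and it is dominated by the summable function $\sum_j\bar M^0(\cG\bar\cV)^j$. Therefore
\[ \bE V_k^2=\lim_n\bE\big(\bE[W_n\mid\cF_k]\big)^2=\mu^{-2}\sum_{u,v}\cS^{(k)}(u,v)\to\omega\qquad\text{as }k\to\infty. \]
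So $V_k$ converges in $L^2$ to some $W$ with $\bE W^2=\omega$. Also, $\lim_n\|W_n-V_k\|_2^2=\omega-\bE V_k^2$, which shows that $W_n\to W$ in $L^2$.

We turn to $\bE\Phi(x_n)^4$. Let $N=\lfloor n/2\rfloor$ and $\wt M(y,z)=M(x_n-y,x_n-z)$. Split each quadruple at its last cut in $(0,N]$ and at its first cut in $(N,n]$. If one of these is missing, the quadruple begins or ends with an irreducible piece of size at least $N$. The rest, if any, sums to a value of $\wt M$ or $M$, so these quadruples contribute $O(e^{-N})$. Thus
\be\label{eq:mid} \bE\Phi(x_n)^4=\sum_{a<N<b}\ \sum_{\substack{t(u)=t(v)=a\\t(y)=t(z)=b}}M(u,v)\,\Pi(u,v;y,z)\,\wt M(y,z)+O(e^{-N}). \ee
The kernel $\Pi$ consists of a cut with a pairing $\pi$, an irreducible quadruple, and a cut with a pairing $\pi'$. The points $u$ and $y$ belong to the blocks containing the index $1$.

Let $\Pi^\free$ be the corresponding kernel for two independent pairs. Then \eqref{eq:mid} also holds for $(\bE\Phi(x_n)^2)^2$, with $M,\Pi,\wt M$ replaced by $\rho\otimes\rho$, $\Pi^\free$ and the reflection of $\rho\otimes\rho$. Write $\Pi=3\Pi^\free+\Pi^{\mathrm{loc}}$, matching one copy of $\Pi^\free$ with each of the three terms $\pi=\pi'$.

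As for $\cV$, a quadruple of size $L$ contributes to $\Pi^{\mathrm{loc}}$ only if $|u-v|\leq L+2$. If $\pi\neq\pi'$, two members from different blocks of $\pi$ end at the same point. If $\pi=\pi'$, the contribution cancels unless the two blocks share an edge, either in the quadruple or at one of the two cuts. By Lemma \ref{lm:small}, between heights $a$ and $b$, the absolute row and column sums of $\Pi^\free$ are at most $Ce^{-(b-a)}$. The absolute row sum of $\Pi^{\mathrm{loc}}$ at $(u,v)$ is at most $Ce^{-(b-a)-|u-v|}$.

Since $a<N<b$, both $(1+a)^{-D}$ and $(1+n-b)^{-D}$ are at most $C(b-a)^Dn^{-D}$. We may therefore use dominated convergence in the variables $N-a$ and $b-N$. The supremum bound for $\wt M$ and the second limit in \eqref{eq:Mlim} show that $\Pi^{\mathrm{loc}}$ contributes $o(n^{-D})$ to \eqref{eq:mid}.

In the free part, first replace $M$ by $\omega\rho\otimes\rho$, using the first limit in \eqref{eq:Mlim}, row sums, and the supremum bound for $\wt M$. Then replace $\wt M$ in the same way, using column sums and the supremum bound for $\rho\otimes\rho$. Each step costs $o(n^{-D})$. Consequently,
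\[ \bE\Phi(x_n)^4=3\omega^2\big(\bE\Phi(x_n)^2\big)^2+o(n^{-D}). \]
Since $n^{D/2}\bE\Phi(x_n)^2$ has a positive limit, $\bE Y_n^4\to3\omega^2$.
\end{proof}

\section{Limiting Distribution and Positivity}\label{sec:limit}

We use the following consequence of Stein's method \cite[Section 3.2]{Ross}. Let $(\zeta_i)$ be finitely many centered random variables with a dependency graph of bounded degree, and let $\varsigma^2$ be the variance of their sum. Then the Wasserstein distance between $\sum_i\zeta_i$ and $\mathcal N(0,\varsigma^2)$ is at most
\be\label{eq:stein} C'\varsigma^{-2}\sum_iE|\zeta_i|^3+C'\varsigma^{-1}\Big(\sum_iE\zeta_i^4\Big)^{1/2}, \ee
where $C'$ depends only on the degree. The distance is also at most $2\varsigma$. By approximation, both bounds extend to countable families with $\sum_iE\zeta_i^2<\infty$.

\begin{proof}[Proof of Prop.\ \ref{prop:gauss}]
Let $N=\lfloor n/2\rfloor$, fix integers $R,L\geq1$, and let $\cH$ be generated by the couplings on the levels outside $I=(N,N+R]$. Split each multigraph in $\Phi(x_n)$ at its last cut $a\leq N$ and its first cut $b>N+R$.

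Suppose that one of these cuts is missing. Then the multigraph begins or ends with a piece of size at least $N$ that has at most $R$ cuts. The rest, if any, sums to a value of $\wt F$ or $F$, which has bounded $L^2$ norm. So these terms have $L^2$ norm at most $C_R\eps^N$.

The other terms sum to
\[ \sum_{a,b}\ \sum_{t(e^+)=a,\ t(f^+)=b}F(e^-)\,B(e,f)\,\wt F(f^+). \]
Here $B(e,f)$ is $\sqrt{q_eq_f}J_eJ_f$ times the total weight of the multigraphs from $e^+$ to $f^-$, on the levels in $(a,b)$, with no cut outside $I$. Write $B=B'+B''$, where $B'$ collects the multigraphs that have a cut in $I$ and size at most $L$. By Lemma \ref{lm:small},
\[ \sum_{f:\,t(f^+)=b}\|B''(e,f)\|_\infty\leq C(1+C_R\eps^{L/2})e^{-(b-a)}. \]
For fixed $a,b$, the terms with different $(e,f)$ are orthogonal, because of the factor $J_eJ_f$. The three factors in each term are independent. Apply \eqref{eq:rho}, together with $(1+n-b)^{-1}\leq2(b-a)/n$, and sum the $L^2$ norms over $a,b$. The contribution of $B''$ then has $L^2$ norm at most
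\[ Cn^{-D/4}(1+C_R\eps^{L/2})\sum_{a,b}(b-a)^{D/4}e^{-(b-a)}\leq Cn^{-D/4}(1+C_R\eps^{L/2})e^{-R/2}. \]
Put
\[ \zeta_e=\frac{F(e^-)}{\|\Phi(x_n)\|_2}\sum_fB'(e,f)\wt F(f^+), \]
where $e$ ranges over the edges with level in $[N-L,N]$. We have shown that $\limsup_n\|Y_n-\sum_e\zeta_e\|_2$ can be made arbitrarily small by choosing first $R$ and then $L$.

The factors $F(e^-)$ and $\wt F(f^+)$ are $\cH$-measurable. Every term of $B'$ is linear in some coupling on a level in $I$, so $\bE[\zeta_e\mid\cH]=0$. The function $B'(e,f)$ is bounded by $C_{R,L}$, involves only couplings within distance $L+2$ of $e$, and vanishes if $f$ is farther away. So, given $\cH$, the $\zeta_e$ have a dependency graph of bounded degree. By \eqref{eq:rho}, \eqref{eq:Mbd} and \eqref{eq:Mlim},
\[ \sum_e\bE\zeta_e^2\leq C_{R,L},\qquad \sum_e\bE\zeta_e^4\leq C_{R,L}\sum_eM(e^-,e^-)\to0. \]
By Cauchy--Schwarz, also $\sum_e\bE|\zeta_e|^3\to0$.

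Let $\Sigma^2$ be the conditional variance of $\sum_e\zeta_e$ given $\cH$. Use \eqref{eq:stein} conditionally on the event $\Sigma\geq\delta$, use the bound $2\Sigma$ on its complement, and let $\delta\to0$ after $n\to\infty$. This shows that
\[ \bE\big[e^{i\theta\sum_e\zeta_e}\mid\cH\big]-e^{-\theta^2\Sigma^2/2}\to0\qquad\text{in }L^1. \]
Finally, $\|\Sigma\|_2=\|\sum_e\zeta_e\|_2$. Letting $R$ and $L$ grow sufficiently slowly with $n$ gives the required $\cH_n$ and $\Sigma_n$.
\end{proof}

Positivity of $W$ does not follow from the usual zero-one law for polymers, since signed weights can cancel exactly. We first exclude fast cancellation deterministically. We then apply the second moment method at suitable random heights.

\begin{proof}[Proof of Prop.\ \ref{prop:pos}]
Let $|J|\geq j_0$ with $0<j_0\leq1$. We claim that there is $\lambda\in(0,1)$, independent of small $\beta$, such that
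\be\label{eq:lower} U_n^{1/2}\geq\lambda^{n+1}\qquad\text{for all }n\geq0. \ee
Let $F'$ be defined like $F$, but with $q$ replaced by $q'=(1,\delta^2,\dots,\delta^2)$, where $\delta=j_0/(4d\|J\|_\infty)$. Put $\alpha_n=\sup_{t(y)=n}|F'(y)|$. Then $\alpha_0\geq1/2$. Split $F'(y)$ at its last cut. The terms with an empty last piece give $\sum_i\sqrt{q_i'}\,J_{\{y-\ue_i,y\}}F'(y-\ue_i)$, in which $i=1$ dominates. Bounding the others by Lemma \ref{lm:small}, we get
\[ \alpha_n\geq\tfrac34j_0\,\alpha_{n-1}-\eps^n-C\sum_{j<n}\eps^{\max(1,n-1-j)}\alpha_j. \]
For small $\eps$, induction gives $\alpha_n\geq\frac12j_0\alpha_{n-1}$. If $|y|\geq2n\geq2$, then \eqref{eq:mod} gives $|F'(y)|\leq\eps^{2n}$. So $\alpha_n$ is attained at a point with $|y|<2n$, and there $|F(y)|\geq c^n|F'(y)|$. This proves \eqref{eq:lower}.

Call $k\geq1$ \emph{good} if $U_j^{1/2}\leq(2/\lambda)^{k-j}U_k^{1/2}$ for all $j\leq k$. This event belongs to $\cF_k$. By \eqref{eq:lower}, $(2/\lambda)^kU_k^{1/2}\to\infty$, so there are infinitely many good $k$.

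Fix $k$. On heights $\geq k$, the function $\bE[F(y)^2F(z)^2\mid\cF_k]$ solves \eqref{eq:ren} with $M^0$ replaced by $M_k^0$, the conditional expectation of the total weight of the quadruples with no cut above level $k$. Hence Lemma \ref{lm:M} and the $L^2$ convergence of $W_n$ give
\be\label{eq:condW} \bE[W\mid\cF_k]=\bar S_k/\mu,\qquad \bE[W^2\mid\cF_k]\leq C\|M_k^0\|_{\ell^1}. \ee
In the tuples defining $S_k$ and $M_k^0$, split each member at its own last cut on a level $\leq k$, if it has one. The part below sums to a value of $F$. Each remaining piece crosses all its levels $\leq k$ at least twice, and each higher level is crossed at least twice by one of the pieces. As in Lemma \ref{lm:small}, the total size of the remaining pieces is therefore at most five times their total excess. Their modulus is then at most $\prod_j(C\beta^{1/5})^{|\gamma_j|}$. Enlarging the constant in $\eps$ if necessary, we obtain
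\[ |S_k(y)|\leq\Xi(y)^2,\qquad |M_k^0(y,z)|\leq\Xi(y)^2\,\Xi(z)^2, \]
where
\[ \Xi(y)=2\eps^{|y|}+C\sum_{e:\,1\leq t(e^+)\leq k}|F(e^-)|\,\eps^{|y-e^+|}. \]
We have $\sum_{t(w)=l}\eps^{|w|}\leq2(2d\eps)^l$ for $l\geq0$. If $k$ is good and $\eps$ is small compared with $\lambda$, Young's inequality and \eqref{eq:lower} give
\[ \sum_{t(y)=k+l}\Xi(y)^2\leq C(2d\eps)^{2l}U_k,\qquad l\geq0. \]
Since $S_k(y)=F(y)^2$ at height $k$, it follows that $\bar S_k\geq(1-C\eps^2)U_k\geq U_k/2$ and $\|M_k^0\|_{\ell^1}\leq CU_k^2$. By \eqref{eq:condW} and Cauchy--Schwarz, $\bP(W>0\mid\cF_k)\geq c$ whenever $k$ is good. This conditional probability converges almost surely to $\one\{W>0\}$, so $W>0$ almost surely.
\end{proof}

\section{Exponential Separation in Low Dimensions}\label{sec:low}

Let $F_0(y)=\sum_\gamma\prod_{e\in\gamma}\sqrt{p_e}\,J_e$, where $\gamma$ runs through the directed paths from $0$ to $y$. This is the value of $F(y)$ at $\beta=0$. We first reduce Theorem \ref{thm:low} to a finite size condition on $F_0$.

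\begin{lemma}\label{lm:crit}
Suppose that $\sum_{t(y)=\ell}\bE|F_0(y)|<1$ for some $\ell\geq1$. Then there is $c>0$ such that $\bE|\Phi(x)|\leq C_\ell e^{-ct(x)}$ for all small $\beta$ and all $x$ with $t(x)\geq0$.
\end{lemma}

\begin{proof}
For $t(v)\geq t(u)+\ell$, let $T(u,v)$ be the total weight of the multigraphs from $u$ to $v$, on the levels in $(t(u),t(v)]$, that have a cut at level $t(u)+1$ and no cut above level $t(u)+\ell$.

Split a multigraph in $\Phi(x)$ just below its first cut, then just below the first cut that is at least $\ell$ levels higher, and so on. This gives an irreducible initial piece, a number $j\geq0$ of pieces that sum to kernels $T$, and a final piece with at most $\ell$ cuts. The pieces use disjoint sets of levels, so their weights are independent. For $c\leq1$, Lemma \ref{lm:small} controls the initial and final pieces, as well as the multigraphs without any cut. Hence
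\[ e^{ct(x)}\bE|\Phi(x)|\leq C_\ell\sum_{j\geq0}\alpha^j,\qquad \alpha=\sum_ve^{ct(v)}\bE|T(0,v)|. \]
The terms of $T(0,\cdot)$ with excess zero are the directed paths of length $\ell$. A term with excess $\mathsf x\geq1$ has size at most $2\mathsf x+\ell$. By \eqref{eq:mod}, $\alpha\to e^{c\ell}\sum_{t(y)=\ell}\bE|F_0(y)|$ as $\beta\to0$. This limit is less than one for small $c$.
\end{proof}

\begin{lemma}\label{lm:strong}
If $d\in\{2,3\}$, then the condition of Lemma \ref{lm:crit} holds for some $\ell$.
\end{lemma}

\begin{proof}
We first pass to a polymer with nonnegative weights. Write each $J_e$ as $|J_e|$ times an independent uniform sign. For $u$ of even height, let $\tau_u$ be the product of the four signs around the plaquette with corners $u$, $u+\ue_1$, $u+\ue_2$, $u+\ue_1+\ue_2$. These plaquettes have no common edges, so the $\tau_u$ are independent uniform signs.

Expand $F_0(y)^2$ into pairs of paths and condition on all $\tau_u$. A pair survives only if, in each double step, its two paths either coincide or go around opposite sides of one of these plaquettes. Put
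\[ \varrho=(\bE|J|)^4\in(0,1],\qquad \hat X_k=X_{2k},\qquad I_k=\one\{\hat X_{k+1}-\hat X_k=\ue_1+\ue_2\}. \]
We obtain
\[ \bE\Big[\sum_{t(y)=2k}F_0(y)^2\Bigm|\tau\Big]=\cW_k(\delta_0),\qquad \cW_k(\nu):=E_\nu\prod_{j<k}\big(1+\varrho I_j\tau_{\hat X_j}\big), \]
where $E_\nu$ is the expectation over the walk with initial law $\nu$. By Cauchy--Schwarz and Jensen,
\be\label{eq:CS} \sum_{t(y)=2k}\bE|F_0(y)|\leq(2k+1)^{D/2}\,\bE\sqrt{\cW_k(\delta_0)}. \ee
It suffices to show that the last expectation decays exponentially along the multiples of some integer $l$. We follow the method of \cite{Lac}.

A \emph{box} is a set of sites of a given even height whose first $D$ coordinates lie in a cube of side $\sqrt l$. We claim that
\be\label{eq:frac} \sup_\nu\bE\sqrt{\cW_l(\nu)}\to0\qquad\text{as }l\to\infty, \ee
where $\nu$ ranges over probability measures supported in a box. By translation, assume that the box contains $0$. Let $R=(\log l)^{1/8}$, and let $\mathcal T$ be the set of sites $u$ of even height in $[0,2l)$ with $|u-t(u)p|\leq R\sqrt l$. For $u,v\in\mathcal T$ with $t(v-u)=2j>0$, put
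\[ \Delta(u,v)=j^{-1}\one\{|v-u-2jp|\leq R\sqrt j\}, \]
and put $\Delta(u,v)=0$ for all other pairs. Let $\Theta=\sum_{u,v}\Delta(u,v)\tau_u\tau_v$. Since $D\leq2$,
\[ |\mathcal T|\leq CR^2l^2,\qquad \sum_v\big(\Delta(u,v)+\Delta(v,u)\big)\leq CR^2l,\qquad \sum_v\Delta(u,v)^2\leq CR^2\log l. \]
Under $\bP$, the variable $\Theta$ is centered, with variance $\sum\Delta^2\leq CR^4l^2\log l=o(l^2\log^2l)$.

The measure $\cW_l(\nu)\,d\bP$ is obtained by first sampling the walk and then sampling independent signs. These have mean $\varrho I_k$ at $\hat X_k$ for $k<l$, and mean zero elsewhere. Given the walk, $\Theta$ has mean
\be\label{eq:cmean} \varrho^2\sum_{k<k'<l}\Delta(\hat X_k,\hat X_{k'})I_kI_{k'}. \ee
Its conditional variance is at most $\sum\Delta^2+\sum_ub_u^2$, where $b_u=\sum_k\big(\Delta(u,\hat X_k)+\Delta(\hat X_k,u)\big)$. Since $b_u\leq C\log l$ and $\sum_ub_u\leq CR^2l^2$, this variance is again $o(l^2\log^2l)$.

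The $I_k$ are independent with mean $2p_1p_2$. So $\sum_{k<k'<l}I_kI_{k'}/(k'-k)$ has mean $(4p_1^2p_2^2+o(1))\,l\log l$ and variance $O(l\log^2l)$. By Chebyshev's inequality, the spatial restrictions in $\Delta$ remove from this sum an amount with expectation at most $CR^{-2}l\log l$. Thus \eqref{eq:cmean} equals $(4\varrho^2p_1^2p_2^2+o(1))\,l\log l$ in probability, uniformly in $\nu$. The event $\mathcal A=\{\Theta\geq2\varrho^2p_1^2p_2^2\,l\log l\}$ therefore satisfies
\[ \bE\sqrt{\cW_l(\nu)}\leq\bP(\mathcal A)^{1/2}+\big(\bE\,\cW_l(\nu)\one_{\mathcal A^c}\big)^{1/2}\to0, \]
uniformly in $\nu$. This proves \eqref{eq:frac}.

Now tile each even height by boxes $B$, and let $\cW_l(\nu;B)$ be the part of $\cW_l(\nu)$ with $\hat X_l\in B$. Then
\[ \bE\sqrt{\cW_l(\nu;B)}\leq\min\Big\{\bE\sqrt{\cW_l(\nu)},\ P_\nu(\hat X_l\in B)^{1/2}\Big\}. \]
Use the first bound for the boxes within distance $r\sqrt l$ of the mean position of the walk. Use the second bound and Hoeffding's inequality for all other boxes. Choosing first $r$ and then $l$ large, we get $\sum_B\bE\sqrt{\cW_l(\nu;B)}\leq1/2$ for all $\nu$ supported in a box.

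Decompose $\cW_{jl}(\delta_0)$ according to the boxes visited at the times $l,2l,\dots,jl$. The square root is subadditive, and the signs in different time intervals are independent. Hence $\bE\sqrt{\cW_{jl}(\delta_0)}\leq2^{-j}$. For $k=jl$ with $j$ large, the right side of \eqref{eq:CS} is less than one.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:low}]
The condition of Lemma \ref{lm:crit} holds by Lemma \ref{lm:strong} if $d\in\{2,3\}$. It holds with $\ell=1$ if $\bE|J|\sum_i\sqrt{p_i}<1$. By Prop.\ \ref{prop:two}, \eqref{eq:OZ} holds and $n^{D/4}\|\Phi(x_n)\|_2$ has a positive limit. Therefore
\[ \frac{\bE|m_{0x_n}|}{\|m_{0x_n}\|_2}=\frac{\bE|\Phi(x_n)|}{\|\Phi(x_n)\|_2}=O\big(n^{D/4}e^{-cn}\big), \]
and the theorem follows after decreasing $c$.
\end{proof}

\end{document}
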